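\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{SHARP ERROR PROPAGATION RESULTS ON\\ ITERATIVE BAYESIAN UNFOLDING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative Bayesian unfolding, also called the Richardson--Lucy or ML-EM algorithm, is a standard way of removing detector smearing from a measured distribution. The method is non-linear, and its errors are usually quoted from a first order formula. We bound the true non-linear error and the remainder of that formula, uniformly in the discretization. The only conditions on the problem are that the response function is bounded by a multiple of the measured density, and that the true density has finite entropy relative to the initial guess. An error of size $\delta$ in the data or in the response changes the first $N$ iterates by $O(N^{1/2}\delta)$ in the quadratic mean over the iteration order, as for a linear method. At an individual order the change is $O(N^{3/4}\delta)$. The first order formula holds when $N\delta$ is small. Examples show that both exponents and this range are optimal. For Poisson data we deduce a Berry--Esseen type bound, which proves that the customary error bars describe the fluctuations correctly when the number of iterations grows like a small power of the number of events.
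\end{abstract}

\section{Introduction}

A detector seldom records a quantity $x$ of interest directly. It records a value $y$ drawn from a known conditional density $\rho(y|x)$, the response function. The probability density function (\textit{pdf}) $f$ of $x$ is therefore visible only through the folded pdf $g=A_\rho f:=\int\rho(\cdot|x)f(x)\dd x$. Recovering $f$ from $g$, called unfolding, is ill-posed. An unfolded spectrum is thus of little use unless one knows how the errors of $g$ and $\rho$ have been carried into it.

L\'aszl\'o \cite{laszlo} answered this question for a linear iterative method, with estimates which do not depend on any binning. He closed by asking for the corresponding theory of the non-linear iteration
\begin{equation}\label{iteration}
f_{n+1}(x):=f_n(x)\int\rho(y|x)\,\frac{g(y)}{(A_\rho f_n)(y)}\dd y\qquad(n\in\mathbb N_0),
\end{equation}
of which he regards his method as a linearization. This is the Richardson--Lucy algorithm of astronomy \cite{richardson,lucy}, the ML-EM algorithm of emission tomography \cite{shepp}, and the method of convergent weights or iterative Bayesian unfolding of particle physics \cite{kondor,dagostini}. It is regularized by stopping at a finite order $N$. Earlier work bearing on its errors falls into three groups.
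\begin{enumerate}[(i)]
\item Barrett, Wilson and Tsui \cite{barrett} propagated the noise through Eq.(\ref{iteration}) to first order. Adye \cite{adye} gave the first order formula used in particle physics, correcting that of \cite{dagostini}. The neglect of the higher orders is supported there by simulation.
\item The rigorous theory rests on entropy inequalities \cite{csiszar,multhei}. For kernels bounded above and below, Resmerita, Engl and Iusem \cite{resmerita} extended these to noisy data and studied a stopping rule; see the survey \cite{clason}. Such inequalities compare an iterate with a solution, and give no rate for the distance between the noisy and the noise-free iterate. Mordant et al.\ \cite{mordant} recently gave the limit law of the fully converged estimator on a fixed grid, and studied early iterates for very wide responses.
\item Related iterations behave in different ways. The linear Landweber iteration amplifies errors by $O(N^{1/2})$. For its projected versions the bound $O(N)$ is known \cite{eicke,clason}. Multiplicative updates can amplify a change of the starting point exponentially \cite{vansover}.
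\end{enumerate}
Estimating Eq.(\ref{iteration}) one step at a time gives a bound exponential in $N$. We know of no earlier polynomial bound which is uniform in the discretization.

In the present paper we assume that $\rho(y|x)\le\kappa g(y)$ and $\int f\log(f/f_0)\le D$. No injectivity, translational invariance, smoothness of $f$ or closeness of $f_0$ to $f$ is required. With constants depending only on $\kappa$ and $D$, we prove the following.
\begin{enumerate}[(i)]
\item An error of size $\delta$ in $g$ or $\rho$ changes $f_1,\dots,f_N$ by $O(N^{1/2}\delta)$ in the quadratic mean, and changes $f_N$ by $O(N^{3/4}\delta)$. This holds for all $N$, in the Hellinger distance and hence in $L^1$ (Theorem~\ref{systematic}).
\item The remainder of the first order formula obeys the same bounds with an extra factor $N\delta$, when this factor is small (Theorem~\ref{linear}).
\item With $L$ expected events, the fluctuation of an unfolded bin content divided by its customary error bar is asymptotically standard normal. It suffices that $N=o(L^{2/7})$ for a fixed number of measured bins. For a H\"older continuous response, $N=o(L^{2/11})$ suffices for any binning and for unbinned events (Theorem~\ref{statistical}).
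\item The powers of $N$ in (i) and (ii) cannot be lowered. In particular, Eq.(\ref{iteration}) is as stable as the linear method on average, but not at every order (Theorem~\ref{sharp}).
\end{enumerate}

The proof splits the logarithmic error into a part in the range of the transpose folding and a remainder. The first part is controlled through a variable living on the measured space. That idea comes from the dual and entropic Landweber methods \cite{eicke,burger}, in which there is no remainder. The main work here is to control the remainder. We cut the iteration into windows on which it is nearly linear, by a stopping time construction of Calder\'on--Zygmund type, and pay for the short windows by the increase of the likelihood.

Section~\ref{properties} studies the unperturbed iteration and constructs the windows. Section~\ref{propagation} contains the error estimates. Section~\ref{discrete} restates them for histograms, Section~\ref{examples} shows their optimality, and Section~\ref{conclusions} concludes.

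\section{Mathematical properties of the Bayesian iteration}\label{properties}

Let $X$ and $Y$ be $\sigma$-finite measure spaces, for instance Euclidean domains or finite sets of bins. A response function is a measurable $\rho\ge0$ with $\int\rho(y|x)\dd y=1$ for all $x$. For non-negative functions $a,b$ and a weight $p\ge0$ we write
\[
\KL(a|b):=\int a\log\frac ab,\qquad H(a,b):=\|\sqrt a-\sqrt b\|_{L^2},\qquad \|u\|_p^2:=\int|u|^2p.
\]
The supremum norm is $\|\cdot\|_\infty$. For pdfs one has $\|a-b\|_{L^1}\le2H(a,b)$. An unfolding problem is a triple $(\rho,g,f_0)$, in which $g$ and $f_0$ are everywhere positive pdfs.

\begin{definition}
Let $\kappa\ge1$, $D\ge0$, and suppose that $\rho(y|x)\le\kappa g(y)$ for all $x,y$. The problem is called \emph{regular} if $g=A_\rho f$ for a pdf $f$ with $\KL(f|f_0)\le D$. More generally, it is called \emph{regular up to order} $N\ge1$ if there is a pdf $f$ with
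\[
g\le\kappa A_\rho f,\qquad \KL(f|f_0)+N\,\KL(A_\rho f|g)\le D.
\]
\end{definition}

Throughout, $C,c,c_0,c_1$ are positive constants depending only on $\kappa$ and $D$, and $a\lesssim b$ means $a\le Cb$.

\begin{remark} We comment on the scope of the definition.
\begin{enumerate}[(i)]
\item The bound on $\rho$ holds whenever $\rho$ is bounded and $g$ is bounded away from zero. The response may vanish on large sets. Regularity is inherited, with the same constants, by every binning of $Y$.
\item If the efficiency $e(x)=\int\rho(y|x)\dd y>0$ is below one, the usual iteration divides the right side of Eq.(\ref{iteration}) by $e(x)$. This is Eq.(\ref{iteration}) for $\rho/e$ and $ef_n$, so it needs no separate treatment.
\end{enumerate}
\end{remark}

It is convenient to measure everything on $Y$ relative to $g$. Put $k(y|x):=\rho(y|x)/g(y)$ and $Kp:=A_\rho p/g$, and let $K^*w:=\int\rho(y|\cdot)w(y)\dd y$ be the transpose folding. Then $K^*1=1$ and
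\[
\int w\,(Kp)\,g=\int(K^*w)\,p,\qquad\|Kp\|_\infty\le\kappa\|p\|_{L^1},\qquad\|K^*w\|_\infty\le\kappa\|w\|_g.
\]
We set
\[
q_n:=Kf_n,\qquad h_n:=K^*(1/q_n),\qquad d_n:=\KL(g|A_\rho f_n),
\]
so that $f_{n+1}=f_nh_n$. For the rest of this section the problem is regular up to order $N$. The two entropy inequalities used in the first lemma are classical \cite{csiszar,multhei,resmerita}.

\begin{lemma}[Entropy estimates]\label{entropy}
For $0\le n\le\ell\le4N$ the following hold.
\begin{enumerate}[(i)]
\item $c_0\le q_n\le\kappa$, $\ \kappa^{-1}\le h_n\le c_0^{-1}$, and $\|q_n-1\|_g+\|h_n-1\|_\infty\lesssim\sqrt{d_n}$.
\item $\sum_{t\le4N}d_t\lesssim1$ and $\|h_n-1\|_{f_n}^2\lesssim d_n-d_{n+1}$. In particular, $d_n$ is non-increasing and $d_n\lesssim1/(n+1)$.
\item $\sum_{t=n}^{\ell-1}H(f_t,f_{t+1})\lesssim\sqrt{(\ell-n)(d_n-d_\ell)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q:=Kf$, so that $\kappa^{-1}\le q\le\kappa$, and let $D_n:=\KL(f|f_n)$. Suppose that $f_n$ is a positive pdf with $D_n\le5D$. Since $\int f\log_+(f_n/f)\le1$, we have $\int f\log_+(f/f_n)\le5D+1$. Jensen's inequality for the pdf $k(y|\cdot)f/q(y)\le\kappa^2f$ gives
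\[
q_n(y)\ge q(y)e^{-\kappa^2(5D+1)}\ge\kappa^{-1}e^{-\kappa^2(5D+1)}=:c_0.
\]
Clearly $q_n\le\kappa$. The bounds on $h_n$ follow, and $f_{n+1}$ is a positive pdf. Integrating Jensen's inequality $\log h_n\ge-K^*\log q_n$ against $f$, we get
\begin{equation}\label{descent}
D_{n+1}+\KL(A_\rho f|A_\rho f_n)\le D_n+\KL(A_\rho f|g).
\end{equation}
By induction, $D_n\le5D$ for all $n\le4N+1$. Now $d_n=\int(q_n-1-\log q_n)g$ is comparable to $\|q_n-1\|_g^2$, and $h_n-1=K^*(1/q_n-1)$. This proves (i).

The elementary inequality $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$ gives
\[
d_n\lesssim\|q_n-q\|_g^2+\|q-1\|_g^2\lesssim\KL(A_\rho f|A_\rho f_n)+\KL(A_\rho f|g),
\]
so Eq.(\ref{descent}) bounds $\sum d_t$. Jensen's inequality for the pdf $k(y|\cdot)f_n/q_n(y)$, followed by the same elementary inequality, gives
\[
d_n-d_{n+1}=\int g\log\frac{K(f_nh_n)}{q_n}\ge\int f_nh_n\log h_n\ge c\,\|h_n-1\|_{f_n}^2.
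\]
This proves (ii). Finally, (iii) follows from $H(f_t,f_{t+1})\le\|h_t-1\|_{f_t}$ and the Cauchy--Schwarz inequality.
\end{proof}

Part (ii) measures $h_n-1$ with the weight $f_n$. We shall need to measure it with the weight of a later iterate, which may be far larger than $f_n$ in places. The next lemma prepares for this.

\begin{lemma}[Slow variation]\label{slow}
\leavevmode
\begin{enumerate}[(i)]
\item If $T\ge1$ and $n+T\le4N$, then
\[
\Big\|\log h_n-\frac1T\log\frac{f_{n+T}}{f_n}\Big\|_\infty\lesssim\sqrt{d_n-d_{n+T}}.
\]
\item If $1\le M\le N$ and $0\le\ell\le4M$, then $\int f_M\,|\log(f_\ell/f_M)|\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $E:=d_n-d_{n+T}$. For $n\le t<n+T$ we have
\begin{align*}
c\,\|q_n-q_t\|_g^2&\le\int\Big(\frac{q_n}{q_t}-1-\log\frac{q_n}{q_t}\Big)g=\int f_n(h_t-1)+d_n-d_t\\
&\le\int f_n\log h_t+C\|h_t-1\|_{f_n}^2+E.
\end{align*}
The terms $\int f_n\log h_t$ sum to $-\KL(f_n|f_{n+T})\le0$. Moreover, by Lemma~\ref{entropy},
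\[
\|h_t-1\|_{f_n}^2\le2\|h_t-1\|_{f_t}^2+2\|h_t-1\|_\infty^2H(f_n,f_t)^2\lesssim d_t-d_{t+1}+d_t\,TE.
\]
Hence $\sum_t\|q_n-q_t\|_g^2\lesssim TE$. The function in (i) is the average over $t$ of $\log h_n-\log h_t$, and $\|\log h_n-\log h_t\|_\infty\lesssim\|q_n-q_t\|_g$. This proves (i).

For (ii), observe that $\int f_M(h_t-1)=\int(q_M-q_t)(1/q_t-1)g$. Together with $|\log h_t-(h_t-1)|\lesssim d_t$, this gives $|\int f_M\log h_t|\lesssim d_M+d_t$. Summing over $t$ between $\ell$ and $M$ yields $\KL(f_M|f_\ell)\lesssim Md_M+\sum d_t\lesssim1$. The integral in (ii) is at most $\KL(f_M|f_\ell)+2$.
\end{proof}

For an interval $I$ of integers, let $|I|$ be the number of its elements, let $I^-$ consist of the $\lceil|I|/2\rceil$ integers immediately before $I$, and put $W_I:=I^-\cup I$.

\begin{lemma}[Windows]\label{windows}
For every $j\ge0$ with $2^j<N$, the block $B_j:=\{2^j,\dots,2^{j+1}-1\}$ has a partition $\mathcal P_j$ into intervals with the following properties.
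\begin{enumerate}[(i)]
\item The numbers $\beta_j:=2^j\sum_{I\in\mathcal P_j}|I|^{-2}$ satisfy $\sum_j\beta_j\lesssim1$.
\item Each integer lies in at most $C$ of the sets $W_I$, $I\in\mathcal P_j$.
\item $\sum_{n\in W_I}H(f_n,f_{n+1})\lesssim|I|^{-1/2}$ for $I\in\mathcal P_j$.
\item $\|h_n-1\|_{f_M}\lesssim|I|^{-1}$ whenever $n\in I\in\mathcal P_j$ and $n<M\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j$. Let $\mu$ be the measure on $\mathbb Z$ with mass $d_n-d_{n+1}$ at each $n$ with $\lfloor2^{j-1}\rfloor\le n<2^{j+2}$, and with mass $d_{2^{j+2}}$ at $2^{j+2}$. Thus $\mu(\mathbb Z)=d_{\lfloor2^{j-1}\rfloor}$. Let $I^{(i)}$ be the set of integers within distance $2^i|I|$ of $I$. Call a dyadic subinterval $I$ of $B_j$ \emph{good} if
\begin{equation}\label{good}
\mu(I^{(i)})\le(1+d_0)\,2^{3i/2}\,|I|^{-2}\qquad\text{for all }i\in\mathbb N_0.
\end{equation}
Singletons are good, so the maximal good intervals form a partition $\mathcal P_j$.

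To prove (i), let $\mathcal B_i$ be the family of dyadic subintervals violating Eq.(\ref{good}) with the index $i$. Go through $\mathcal B_i$ in order of increasing length, and select $Q$ if $Q^{(i)}$ is disjoint from the corresponding sets of the intervals selected before. For every $P\in\mathcal B_i$, the set $P^{(i)}$ meets $Q^{(i)}$ for a selected $Q$ with $|Q|\le|P|$. For a given $Q$ there are at most $C2^i$ such $P$ of each dyadic length. Therefore
\[
\sum_{P\in\mathcal B_i}|P|^{-2}\lesssim2^i\sum_Q|Q|^{-2}\le2^{-i/2}\sum_Q\mu(Q^{(i)})\le2^{-i/2}\mu(\mathbb Z).
\]
Each $I\in\mathcal P_j$ is either $B_j$ or one half of a member of some $\mathcal B_i$. Hence $\beta_j\lesssim2^{-j}+2^jd_{\lfloor2^{j-1}\rfloor}$, and (i) follows from the monotonicity and summability of $d_n$.

To prove (ii), suppose that $I,I'\in\mathcal P_j$, that $W_I$ meets $W_{I'}$, and that $|I'|\le|I|/16$. The dyadic parent $P$ of $I'$ then satisfies $P^{(i)}\subset I^{(i)}$ for all $i$, because $\frac12+\frac3{16}+\frac{2^i}8\le2^i$. As $|P|\le|I|$, it is good, contrary to the maximality of $I'$. So the intervals whose sets $W_I$ contain a given point have comparable lengths. Being disjoint, they are bounded in number.

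Part (iii) follows from Lemma~\ref{entropy}~(iii) and Eq.(\ref{good}) with $i=0$.

To prove (iv), put $T_i:=2^i|I|$ and define $i_*$ by $T_{i_*}=2^{j+2}$. Let $\alpha_i:=C2^{3i/4}/|I|$ with $C$ large enough. For $i<i_*$ we have $n+T_i<2^{j+2}\le4M$, so Lemma~\ref{slow} and Eq.(\ref{good}) give
\[
|\log h_n|\le\alpha_i+\frac{\lambda_i}{T_i},\qquad\text{where }\lambda_i:=\Big|\log\frac{f_{n+T_i}}{f_n}\Big|\text{ and }\int\lambda_if_M\lesssim1.
\]
Also $|\log h_n|\le\alpha_{i_*}$, since $d_n\le\mu(\mathbb Z)=\mu(I^{(i_*)})$. At a point where $2\alpha_i<|\log h_n|\le2\alpha_{i+1}$ we have $|\log h_n|\le2\lambda_i/T_i$. Consequently, everywhere on $X$,
\[
|\log h_n|^2\le4\alpha_0^2+\sum_{i<i_*}\frac{4\alpha_{i+1}\lambda_i}{T_i}\lesssim|I|^{-2}\Big(1+\sum_{i<i_*}2^{-i/4}\lambda_i\Big).
\]
Integration against $f_M$ proves (iv), because $|h_n-1|\lesssim|\log h_n|$.
\end{proof}

\section{Error propagation in the Bayesian iteration}\label{propagation}

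\subsection{The perturbed iteration}

Let $G$ be the measure with density $g$. Given a measure $\tilde G$ and a kernel $\tilde\rho$, the perturbed iteration is
\begin{equation}\label{perturbed}
\tilde f_0:=f_0,\qquad\tilde f_{n+1}:=\tilde f_n\tilde h_n,\qquad\tilde h_n(x):=\int\frac{\tilde\rho(y|x)}{(A_{\tilde\rho}\tilde f_n)(y)}\dd\tilde G(y).
\end{equation}
We allow complex perturbations, so that Cauchy's estimates will supply the higher derivatives.

\begin{definition} We consider two kinds of perturbation, each with a seminorm called its \emph{size}.
\begin{enumerate}[(i)]
\item A \emph{systematic perturbation} is a pair $(v,r)$ of complex functions with $\int r(y|x)g(y)\dd y=0$ for all $x$. It acts by $\tilde G=(1+v)G$ and $\tilde\rho=\rho+rg$. Its size is $\|v\|_g+\|r\|_\infty$.
\item A \emph{measure perturbation} is a complex measure $\nu$ on $Y$. It acts by $\tilde G=G+\nu$ and $\tilde\rho=\rho$. Its size is
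\[
|\nu|_N:=\inf_v\big(\|v\|_g+\sqrt N\,\|\nu-vG\|_*\big),\qquad\|\nu\|_*:=\sup_{x,p}\Big|\int\frac{k(y|x)}{(Kp)(y)}\dd\nu(y)\Big|.
\]
The supremum runs over $x\in X$ and complex $p$ with $\|p\|_{L^1}\le2$ and $|Kp|\ge c_0/2$ everywhere.
\end{enumerate}
\end{definition}

The quantity $\|v\|_g^2$ is the usual $\chi^2$ distance of the perturbed data from $g$. The second kind is needed for unbinned events, whose empirical measure has no density.

\subsection{Stability}

We shall use the discrete Gronwall inequality in two forms, all terms being non-negative. If $x_{n+1}+y_n\le(1+a_n)x_n+b_n$ for $t\le n<\ell$, then $x_\ell+\sum y_n\le e^{\sum a_n}(x_t+\sum b_n)$. If $x_\ell\le b+\sum_{n<\ell}a_nx_n$ for all $\ell$, then $x_\ell\le b\,e^{\sum a_n}$.

\begin{theorem}[Stability]\label{stability}
Let the problem be regular up to order $N$. There is $c_1>0$ such that for every perturbation of either kind, of size $\delta<c_1/N$, Eq.(\ref{perturbed}) is well defined up to order $N$, with $|A_{\tilde\rho}\tilde f_n|\ge c_0g/2$ for $n<N$. One has $\tilde f_n=f_ne^{\theta_n}$, where
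\begin{equation}\label{three}
\max_{n\le N}\|\theta_n\|_\infty\lesssim N\delta,\qquad
\Big(\frac1N\sum_{n=1}^N\|\theta_n\|_{f_n}^2\Big)^{1/2}\lesssim N^{1/2}\delta,\qquad
\|\theta_N\|_{f_N}\lesssim N^{3/4}\delta.
\end{equation}
\end{theorem}
\begin{proof}
For a measure perturbation we enlarge $\delta$ by an arbitrarily small amount, and fix $v$ with $\|v\|_g\le\delta$ and $\|\nu-vG\|_*\le\delta/\sqrt N$. Put $\theta_0:=0$ and
\[
J_n:=\|\theta_n\|_{f_n}^2,\qquad S_\ell:=\sum_{n<\ell}J_n,\qquad R_\ell:=\delta^2+\max_{1\le n\le\ell}\frac{S_n}{n^2}.
\]
Let $\eta\in(0,1)$ be a sufficiently small constant, and let $c_1\le\eta$. The constants below depend neither on $\eta$ nor on $c_1$. We argue by induction on $M=1,\dots,N$, with the hypothesis
\begin{equation}\label{hypothesis}
\theta_n\text{ is defined and }\|\theta_n\|_\infty\le\eta\text{ for }n<M,\qquad S_M\le1.
\end{equation}
This is true for $M=1$.

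\smallskip\noindent\textit{Step 1: a single iteration.} Let $n<M$. Put $a_n:=K(f_n\theta_n)$ and $\tilde q_n:=A_{\tilde\rho}\tilde f_n/g$. Then
\[
\|a_n\|_\infty\lesssim\sqrt{J_n}\le\eta,\qquad\|\tilde q_n-q_n-a_n\|_\infty\lesssim\delta+J_n.
\]
For small $\eta$ we thus have $|\tilde q_n|\ge c_0/2$ and $\|\tilde f_n\|_{L^1}\le2$. Furthermore,
\begin{equation}\label{sn}
s_n:=\frac{1+v}{\tilde q_n}-\frac1{q_n}\quad\text{satisfies}\quad\Big\|s_n+\frac{a_n}{q_n^2}\Big\|_g\lesssim\delta+J_n,\quad\|s_n\|_g\lesssim\delta+\sqrt{J_n}.
\end{equation}
We have $\tilde h_n=h_n+K^*s_n+\zeta_n$, where for the two kinds of perturbation, respectively,
\[
\zeta_n=\int r(y|\cdot)\Big(s_n+\frac1{q_n}-1\Big)g\dd y,\qquad\zeta_n=\int\frac{k(y|\cdot)}{\tilde q_n(y)}\dd(\nu-vG)(y).
\]
In the first case $\|\zeta_n\|_\infty\lesssim\delta(\delta+\sqrt{J_n}+\sqrt{d_n})$, and in the second $\|\zeta_n\|_\infty\le\delta/\sqrt N$. In both cases
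\begin{equation}\label{zeta}
\sum_{n<M}\|\zeta_n\|_\infty^2\lesssim\delta^2.
\end{equation}
In particular $\|\tilde h_n/h_n-1\|_\infty\lesssim\eta$. With the principal logarithm we may therefore define
\begin{equation}\label{step}
\theta_{n+1}:=\theta_n+\log\frac{\tilde h_n}{h_n}=\theta_n+\frac{K^*s_n}{h_n}+\xi_n,\qquad\|\xi_n\|_\infty\lesssim\|\zeta_n\|_\infty+\|s_n\|_g^2.
\end{equation}

\smallskip\noindent\textit{Step 2: an energy inequality on $X$.} We claim that for $n<M$, every weight $0\le p\le f_{n+1}$ and every $\tau\ge1$,
\begin{multline}\label{energy}
\|\theta_{n+1}\|_p^2+c\|s_n\|_g^2\\
\le\|\theta_n\|_p^2+C\Big(\delta^2+J_n^2+\big(H(f_{n+1},p)^2+\tau^{-1}\big)J_n+\tau\|\zeta_n\|_\infty^2\Big).
\end{multline}
By the Cauchy--Schwarz inequality $|K^*s_n|^2\le h_nK^*(q_n|s_n|^2)$. Hence
\[
\|K^*s_n/h_n\|_p^2\le\int f_nK^*(q_n|s_n|^2)=\|q_ns_n\|_g^2.
\]
Next, $K(p\theta_n/h_n)=a_n-K((f_{n+1}-p)\theta_n/h_n)$, and the last term is uniformly bounded by $CH(f_{n+1},p)\sqrt{J_n}$. By Eq.(\ref{sn}),
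\begin{align*}
\mathrm{Re}\int p\,\bar\theta_n\frac{K^*s_n}{h_n}&=\mathrm{Re}\int s_n\,\overline{K(p\theta_n/h_n)}\,g\\
&\le-\|q_ns_n\|_g^2+C\|s_n\|_g\big(\delta+J_n+H(f_{n+1},p)\sqrt{J_n}\big).
\end{align*}
When $\|\theta_n+K^*s_n/h_n\|_p^2$ is expanded, the term $-\|q_ns_n\|_g^2\le-c_0^2\|s_n\|_g^2$ is thus left over. Adding $\xi_n$ changes the squared norm by at most
\[
C(\sqrt{J_n}+\delta)(\|\zeta_n\|_\infty+\|s_n\|_g^2)\lesssim\eta\|s_n\|_g^2+J_n/\tau+\delta^2+\tau\|\zeta_n\|_\infty^2.
\]
For small $\eta$, Young's inequality gives Eq.(\ref{energy}).

\smallskip\noindent\textit{Step 3: freezing the weight on a window.} For $I\in\mathcal P_j$ put $V_I:=\sum_{n\in I,\,n<M}\|s_n\|_g^2$. Suppose that $\min I<M$, and take
\[
\tau:=|I|,\qquad p:=\min_{n\in W_I}f_{n+1}.
\]
For $n\in W_I$ we have $\sqrt{f_{n+1}}-\sqrt p\le\sum_{t\in W_I}|\sqrt{f_{t+1}}-\sqrt{f_t}|$. Lemma~\ref{windows}~(iii) gives $H(f_{n+1},p)^2\lesssim1/\tau$. If also $n<M$, then $|\theta_n|\le1$, and so $J_n\lesssim\|\theta_n\|_{f_{n+1}}^2\lesssim\|\theta_n\|_p^2+1/\tau$. Using this for one factor of $J_n^2$ in Eq.(\ref{energy}), we get
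\[
\|\theta_{n+1}\|_p^2+c\|s_n\|_g^2\le(1+CJ_n)\|\theta_n\|_p^2+C\big(\delta^2+J_n/\tau+\tau\|\zeta_n\|_\infty^2\big).
\]
Apply Gronwall's inequality from a starting index $t\in I^-$, where $\|\theta_t\|_p^2\lesssim J_t$, and average over $t$. In view of $S_M\le1$ and Eq.(\ref{zeta}), the result is
\[
|I|\,V_I\lesssim|I|^2\delta^2+\sum_{n\in W_I,\ n<M}J_n.
\]
By Lemma~\ref{windows}~(ii), it follows for $2^j<M$ that
\begin{equation}\label{block}
\sum_{I\in\mathcal P_j}|I|\,V_I\lesssim4^j\delta^2+S_{\min(2^{j+1},M)}\lesssim\min(1,\,4^jR_M).
\end{equation}

\smallskip\noindent\textit{Step 4: the remainder.} Split the error as
\[
\theta_n=K^*w_n+z_n,\qquad w_n:=\sum_{t<n}s_t.
\]
By Eq.(\ref{step}), pointwise on $X$,
\begin{equation}\label{zpoint}
|z_M|\lesssim\sum_{n<M}\big(|h_n-1|\,\|s_n\|_g+\|s_n\|_g^2+\|\zeta_n\|_\infty\big).
\end{equation}
We take the norm $\|\cdot\|_{f_M}$. The index $n=0$ and the terms $\zeta_n$ contribute at most $C\sqrt M\delta$. By Lemma~\ref{windows}~(iv), a window $I$ contributes at most $C|I|^{-1}(|I|V_I)^{1/2}$ to the first term. It contributes $V_I$ to the second, which has the same bound because $|I|V_I\lesssim1$. By the Cauchy--Schwarz inequality and Eq.(\ref{block}), the block $B_j$ contributes at most
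\[
C(2^{-j}\beta_j)^{1/2}(4^jR_M)^{1/2}=C(2^j\beta_jR_M)^{1/2}.
\]
Since $\big(\sum_{2^j<M}(2^j\beta_j)^{1/2}\big)^2\lesssim\sqrt M\sum_{2^j<M}2^{j/2}\beta_j$, we obtain the case $\ell=M$ of
\begin{equation}\label{zbound}
\|z_\ell\|_{f_\ell}^2\lesssim\ell\delta^2+\ell\gamma_\ell R_\ell,\qquad\gamma_\ell:=\sum_{2^j<\ell}\beta_j\,(2^j/\ell)^{1/2}\qquad(1\le\ell\le M).
\end{equation}
The other cases follow because Eq.(\ref{hypothesis}) also holds with $\ell$ in place of $M$. By Lemma~\ref{windows}~(i),
\begin{equation}\label{gamma}
\sum_{\ell=1}^N\frac{\gamma_\ell}{\ell}\lesssim\sum_j\beta_j\lesssim1.
\end{equation}

\smallskip\noindent\textit{Step 5: an energy inequality on $Y$.} Put $\omega_n:=d_n+J_n$, so that $\sum_{n<M}\omega_n\lesssim1$. Eq.(\ref{sn}) and $\|(q_n^{-2}-1)a_n\|_g\lesssim\sqrt{d_nJ_n}$ give
\[
\|s_n+a_n\|_g\lesssim\delta+\sqrt{\omega_nJ_n}.
\]
From $|a_n|^2\le q_nK(f_n|\theta_n|^2)$ we get $\|a_n\|_g^2\le\|K^*q_n\|_\infty J_n\le(1+C\sqrt{d_n})J_n$. Therefore
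\[
\|s_n\|_g^2\le\tfrac54J_n+C(\delta^2+\omega_nJ_n).
\]
Moreover,
\[
\mathrm{Re}\int\bar w_na_ng=\mathrm{Re}\int\overline{(\theta_n-z_n)}\,\theta_nf_n\ge J_n-\|z_n\|_{f_n}\sqrt{J_n}.
\]
Expanding $\|w_n+s_n\|_g^2$, we find
\begin{multline*}
\|w_{n+1}\|_g^2\le\|w_n\|_g^2-\tfrac34J_n+2\|z_n\|_{f_n}\sqrt{J_n}\\
+C\|w_n\|_g\big(\delta+\sqrt{\omega_nJ_n}\big)+C(\delta^2+\omega_nJ_n).
\end{multline*}
In the last term we use $J_n\lesssim\|w_n\|_g^2+\|z_n\|_{f_n}^2$. Young's inequality then gives, for $n<\ell\le M$,
\[
\|w_{n+1}\|_g^2+\tfrac14J_n\le(1+C\omega_n+1/\ell)\|w_n\|_g^2+C\big(\ell\delta^2+\|z_n\|_{f_n}^2\big).
\]
By Gronwall's inequality and Eq.(\ref{zbound}),
\[
\frac{\|w_\ell\|_g^2+S_\ell}{\ell^2}\lesssim\delta^2+\sum_{1\le n<\ell}\frac{\gamma_n}{n}R_n.
\]
The right side is non-decreasing in $\ell$, so it also bounds $R_\ell$ up to a constant. The second form of Gronwall's inequality and Eq.(\ref{gamma}) give $R_M\lesssim\delta^2$. Thus
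\begin{equation}\label{closed}
\|w_M\|_g^2+S_M\lesssim M^2\delta^2.
\end{equation}

\smallskip\noindent\textit{Step 6: closing the induction.} By Eqs.(\ref{sn}) and (\ref{closed}), $\sum_{n<M}\|s_n\|_g^2\lesssim M^2\delta^2$. Since $\sum_{n<M}\|h_n-1\|_\infty^2\lesssim1$, Eq.(\ref{zpoint}) gives $\|z_M\|_\infty\lesssim M\delta$. Hence $\|\theta_M\|_\infty\lesssim M\delta$ and $S_{M+1}\lesssim M^2\delta^2$. If $c_1$ is small enough, Eq.(\ref{hypothesis}) follows for $M+1$. This proves the first two bounds in Eq.(\ref{three}).

\smallskip\noindent\textit{Step 7: the last iterate.} Let $1\le\tau\le N$ be an integer. Eq.(\ref{energy}) with $p=f_{n+1}$ gives
\[
J_{n+1}\le\big(\|h_n\|_\infty+CJ_n+C/\tau\big)J_n+C\big(\delta^2+\tau\|\zeta_n\|_\infty^2\big),
\]
and $\|h_n\|_\infty\ge1$. Iterate from a starting index $t\in\{N-\tau,\dots,N-1\}$ and average over $t$. As $S_N/\tau+\tau\delta^2\lesssim N^2\delta^2/\tau$, we obtain
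\begin{equation}\label{last}
J_N\lesssim\frac{N^2\delta^2}{\tau}\prod_{n=N-\tau}^{N-1}\|h_n\|_\infty.
\end{equation}
By Lemma~\ref{entropy}, $\|h_n\|_\infty\le1+C/\sqrt{n+1}$. The product is therefore bounded for $\tau=\lceil\sqrt N\rceil$, which proves the third bound.
\end{proof}

\subsection{Accuracy of the first order formula}

Let $u_n$ be the first order term of $\tilde f_n/f_n-1$. Differentiation of Eq.(\ref{perturbed}) gives $u_0=0$ and
\begin{equation}\label{firstorder}
u_{n+1}=u_n+\frac1{h_n}\left(\int\frac{k(y|\cdot)}{q_n(y)}\dd\nu(y)+\int\frac{r(y|\cdot)}{q_n(y)}\dd G(y)-K^*\frac{K(f_nu_n)+\int r(\cdot|x)f_n(x)\dd x}{q_n^2}\right).
\end{equation}
Here $\nu=vG$ for a systematic perturbation, and $r=0$ for a measure perturbation. For $r=0$ this is the formula of \cite{barrett,adye}.

\begin{theorem}[First order formula]\label{linear}
Let the problem be regular up to order $N$, and take a perturbation of size $\delta$. The three bounds of Eq.(\ref{three}) hold with $u_n$ in place of $\theta_n$. If $\delta\le c_1/(4N)$, they also hold for $\tilde f_n/f_n-1-u_n$, with each right side multiplied by $N\delta$. In particular,
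\[
\|\tilde f_N-f_N-f_Nu_N\|_{L^1}\lesssim N^{7/4}\delta^2.
\]
\end{theorem}
\begin{proof}
Eq.(\ref{perturbed}) is composed of bounded multilinear operations and of divisions. For sizes below $c_1/N$ the denominators $\tilde q_n$ stay away from zero. Hence, on any finite dimensional space of perturbations of one kind, $\tilde f_n/f_n$ is holomorphic in that region, with values in the bounded functions.

The case $\delta=0$ is trivial. Otherwise multiply the perturbation by a complex number $t$ with $|t|\le c_1/(2N\delta)$. By Theorem~\ref{stability} and $|e^{\theta_n}-1|\lesssim|\theta_n|$, the three seminorms in Eq.(\ref{three}) of the sequence $\tilde f_n/f_n-1$ are at most $C$, $CN^{-1/2}$ and $CN^{-1/4}$ on this disc. By Cauchy's estimate, the $i$-th Taylor coefficient in $t$ obeys the same bounds multiplied by $(2N\delta/c_1)^i$. The case $i=1$ gives the first claim. Summation over $i\ge2$ gives the second.
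\end{proof}

\subsection{Estimation of statistical error}

Let the events $y_1,y_2,\dots$ form a Poisson process on $Y$ with intensity $LG$. Put $\hat G:=L^{-1}\sum_i\Delta_{y_i}$, where $\Delta_y$ is the Dirac measure. For a measurable set $U\subset X$, let $F(\tilde G):=\int_U\tilde f_N$ be the content of $U$ after $N$ iterations with the data $\tilde G$. Denoting directional derivatives by $F'$, define
\[
\psi(y):=F'(G)[\Delta_y],\quad\hat\psi(y):=F'(\hat G)[\Delta_y],\quad\sigma^2:=\int\psi^2\dd G,\quad\hat\sigma^2:=\int\hat\psi^2\dd\hat G.
\]
The customary error bar of $F(\hat G)$ is $\hat\sigma/\sqrt L$. It is computed from the observed data.

Let $m\le\infty$ be the number of points of $Y$, i.e.\ of measured bins. Let $\mathcal N(t)$ be the number of supremum norm balls of radius $t$ needed to cover $\{k(\cdot|x):x\in X\}$, and put
\[
\mathcal R:=1+\int_0^\kappa\sqrt{\log\mathcal N(t)}\dd t,\qquad m_N:=\min(m,\,N\mathcal R^2).
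\]

\begin{remark}\label{tools} The next proof uses three known results. The $\epsilon$'s denote independent random signs, and $y_1,\dots,y_n$ are fixed points.
\begin{enumerate}[(i)]
\item Dudley's entropy bound \cite[Cor.~2.2.8]{vaart} gives $\mathbb E\sup_x|\sum_{i\le n}\epsilon_ik(y_i|x)|\lesssim\mathcal R\sqrt n$.
\item Maurer's contraction inequality \cite{maurer} states that for a class of maps $\phi=(\phi_1,\dots,\phi_d)$ and a $\Lambda$-Lipschitz function $\Psi:\mathbb R^d\to\mathbb R$,
\[
\mathbb E\sup_\phi\sum_i\epsilon_i\Psi(\phi(y_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_\phi\sum_{i,l}\epsilon_{il}\phi_l(y_i).
\]
\item The Berry--Esseen theorem, applied to an infinitely divisible sum, shows that the distribution function of $\sqrt L\,\sigma^{-1}\int\psi\dd(\hat G-G)$ differs from the standard normal one, $\Phi$, by at most $C\int|\psi|^3\dd G/(\sigma^3\sqrt L)$.
\end{enumerate}
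\end{remark}

\begin{theorem}[Statistical error]\label{statistical}
Let the problem be regular, and let $\int_Uf>0$. Then, for all $N\ge1$ and $L>0$,
\begin{equation}\label{berry}
\sup_{t\in\mathbb R}\left|\mathbb P\left(\frac{F(\hat G)-F(G)}{\hat\sigma/\sqrt L}\le t\right)-\Phi(t)\right|\lesssim\left(\frac{N^{7/4}\,m_N}{\sigma\sqrt L}\right)^{1/3},
\end{equation}
where the ratio may be given any value when it is undefined. Moreover, $\sigma\ge\exp\big(-(D+\log2)/\int_Uf\big)$ for all $N$.
\end{theorem}
\begin{proof}
We may assume $m_N<\infty$. We first show that
\begin{equation}\label{noise}
\mathbb E\,|\hat G-G|_N\lesssim\sqrt{m_N/L}.
\end{equation}
If $m_N=m$, write $\hat G-G=vG$; then $\mathbb E\|v\|_g^2=m/L$. Otherwise take $v=0$. The functions $k(\cdot|x)/Kp$ defining $\|\cdot\|_*$ then form a separable class in the supremum norm. By Jensen's inequality $\mathbb E\|\hat G-G\|_*\le\mathbb E\|\hat G-\hat G'\|_*$ for an independent copy $\hat G'$. The measure $L(\hat G-\hat G')$ is a Poisson process of intensity $2LG$ with random signs. The real and imaginary parts of $k(\cdot|x)/Kp$ are bounded $C$-Lipschitz functions of the triple $(k(\cdot|x),\mathrm{Re}\,Kp,\mathrm{Im}\,Kp)$. Each component of the triple is a signed mixture of the functions $k(\cdot|x')$ with total weight at most $2$. Remark~\ref{tools}~(ii) and (i), applied conditionally on the points, give $\mathbb E\|\hat G-G\|_*\lesssim\mathcal R/\sqrt L$. This proves Eq.(\ref{noise}).

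For $|\nu|_N<c_1/N$, the function $F(G+\nu)-F(G)$ is holomorphic on finite dimensional subspaces and bounded by $CN^{-1/4}$. For $|\nu|_N\le c_1/(2N)$, Cauchy's estimates therefore give
\begin{equation}\label{derivatives}
|F'(G+\nu)[\nu_1]|\lesssim N^{3/4}|\nu_1|_N,\qquad|F''(G+\nu)[\nu_1,\nu_2]|\lesssim N^{7/4}|\nu_1|_N|\nu_2|_N.
\end{equation}
By Eq.(\ref{firstorder}) and Fubini's theorem, $F'(G)[\nu_1]=\int\psi\dd\nu_1$. Since $|\Delta_y|_N\lesssim\sqrt N$, we have $\|\psi\|_\infty\lesssim N^{5/4}$. The choice $\nu_1=\psi G$ shows that $\sigma\lesssim N^{3/4}$. For finite $m$ one also has $|\Delta_y|_N\le G(\{y\})^{-1/2}$. In either case, $|\Delta_y|_N\le b(y)$ for a function $b$ with $\int b^2\dd G\lesssim m_N$.

The functional $F$ is homogeneous of degree one, so $\sigma\ge\int\psi\dd G=F(G)$. Eq.(\ref{descent}) gives $\KL(f|f_N)\le D$. Passing to the partition $\{U,X\setminus U\}$, we get $(\int_Uf)\log(1/F(G))\le D+\log2$. This proves the lower bound on $\sigma$.

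Put $\alpha:=N^{7/4}m_N/(\sigma\sqrt L)$, which we may assume to be small. The bounds above give
\[
N\sqrt{m_N/L}\lesssim\alpha,\qquad\|\psi\|_\infty/(\sigma\sqrt L)\lesssim\alpha.
\]
In particular, $\sigma^{-2}\int\psi^2\dd\hat G$ has mean $1$ and variance at most $C\alpha^2$. By the inequalities of Markov and Chebyshev, outside an event of probability $C\alpha^{1/3}$ we have
\[
|\hat G-G|_N\le\alpha^{-1/3}\sqrt{\frac{m_N}L},\qquad\int b^2\dd\hat G\le\alpha^{-1/3}m_N,\qquad\Big|\frac1{\sigma^2}\int\psi^2\dd\hat G-1\Big|\le\alpha^{1/3}.
\]
Then $N|\hat G-G|_N\lesssim\alpha^{2/3}$, so Eq.(\ref{derivatives}) applies on the segment from $G$ to $\hat G$. It yields
\begin{align*}
\Big|F(\hat G)-F(G)-\int\psi\dd(\hat G-G)\Big|&\lesssim N^{7/4}|\hat G-G|_N^2\le\alpha^{1/3}\sigma/\sqrt L,\\
\Big(\int(\hat\psi-\psi)^2\dd\hat G\Big)^{1/2}&\lesssim N^{7/4}|\hat G-G|_N\Big(\int b^2\dd\hat G\Big)^{1/2}\le\alpha^{1/2}\sigma.
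\end{align*}
Hence $|\hat\sigma/\sigma-1|\lesssim\alpha^{1/3}$. The ratio in Eq.(\ref{berry}) thus equals $(Z+O(\alpha^{1/3}))(1+O(\alpha^{1/3}))$, where $Z$ is the variable of Remark~\ref{tools}~(iii). The distribution function of $Z$ is within $C\alpha$ of $\Phi$, and Eq.(\ref{berry}) follows.
\end{proof}

\begin{remark} We spell out what Theorem~\ref{statistical} says for a fixed set $U$.
\begin{enumerate}[(i)]
\item For bounded $m$, the right side of Eq.(\ref{berry}) tends to zero if $N=o(L^{2/7})$, however badly the response is conditioned.
\item Let $X$ be a bounded Euclidean domain, and let $k(y|x)$ be H\"older continuous in $x$, uniformly in $y$. Then $\mathcal R<\infty$, and binning of $Y$ does not increase $\mathcal R$. Thus $N=o(L^{2/11})$ suffices for all binnings, including those with empty bins, and for unbinned events.
\item The error bars describe the fluctuation around the noise-free value $\int_Uf_N$. They do not include the approximation error $\int_U(f_N-f)$.
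\end{enumerate}
\end{remark}

\subsection{Estimation of systematic error}

For real perturbations, the restriction $N\delta<c_1$ can be removed.

\begin{theorem}[Systematic error]\label{systematic}
Let the problem be regular. Let $\tilde\rho$ be a response function and $\tilde g$ a pdf with $|\tilde g-g|\le g/2$, and suppose that
\[
\delta:=\Big(\int\frac{(\tilde g-g)^2}{g}\Big)^{1/2}+\sup_{x,y}\frac{|\tilde\rho(y|x)-\rho(y|x)|}{g(y)}\le\frac12.
\]
Then the iterates $\tilde f_n$ of the problem $(\tilde\rho,\tilde g,f_0)$ satisfy, for every $N\ge1$,
\[
\Big(\frac1N\sum_{n=1}^NH(\tilde f_n,f_n)^2\Big)^{1/2}\lesssim N^{1/2}\delta,\qquad H(\tilde f_N,f_N)\lesssim N^{3/4}\delta.
\]
\end{theorem}
\begin{proof}
For $0\le t\le1$ put $\rho_t:=\rho+t(\tilde\rho-\rho)$ and $g_t:=g+t(\tilde g-g)$. Then $\rho_t\le(2\kappa+1)g_t$ and $g_t\le3A_{\rho_t}f$, and
\[
\KL(A_{\rho_t}f|g_t)\le\int\frac{(A_{\rho_t}f-g_t)^2}{g_t}\le2\delta^2.
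\]
So $(\rho_t,g_t,f_0)$ is regular up to order $N$, with the constants $2\kappa+1$ and $D+2N\delta^2$. In particular its iterates $f_{n,t}$ are well defined pdfs.

If $N\delta^2\ge1$, the claims follow from $H\le\sqrt2$. Otherwise the new constants are bounded in terms of $\kappa$ and $D$. Relative to the problem at $t$, the direction $(\tilde g-g,\tilde\rho-\rho)$ is a systematic perturbation of size at most $2\delta$. Its first order term $u_{n,t}$ satisfies $\partial_t\sqrt{f_{n,t}}=\frac12u_{n,t}\sqrt{f_{n,t}}$. Integrate over $t$, and apply Minkowski's inequality and Theorem~\ref{linear}.
\end{proof}

\begin{remark} There are two simple ways to avoid the factor $N^{3/4}$.
\begin{enumerate}[(i)]
\item One may report the average of the iterates of orders $N/2<n\le N$. By Theorem~\ref{systematic}, its propagated $L^1$ error is always $O(N^{1/2}\delta)$.
\item One may inspect the multipliers $h_n$, which the algorithm computes anyway. If their maxima have a bounded product over the second half of the run, then Eq.(\ref{last}) with $\tau=\lceil N/2\rceil$ replaces $N^{3/4}$ by $N^{1/2}$ in Theorem~\ref{stability}.
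\end{enumerate}
\end{remark}

\section{The discrete case}\label{discrete}

For histograms, $A:=A_\rho$ is a matrix with non-negative entries and unit column sums. Let $\mathbf n$ be the vector of the $m$ measured counts. With componentwise products and quotients, the unfolded counts $\mathbf f_n$ and their Jacobian $E_n=\partial\mathbf f_n/\partial\mathbf n$ are obtained from $\mathbf f_0=f_0$ and $E_0=0$ by
\begin{align*}
\mathbf h_n&=A^T(\mathbf n/A\mathbf f_n),\qquad\mathbf f_{n+1}=\mathbf f_n\mathbf h_n,\\
E_{n+1}&=\mathrm{diag}(\mathbf h_n)E_n+\mathrm{diag}(\mathbf f_n)A^T\mathrm{diag}(1/A\mathbf f_n)\big(\mathrm{Id}-\mathrm{diag}(\mathbf n/A\mathbf f_n)AE_n\big).
\end{align*}
The covariance matrix quoted in practice \cite{adye} is $E_N\,\mathrm{diag}(\mathbf n)E_N^T$. The sum of its entries over $U\times U$ is $L\hat\sigma^2$, and the unfolded count in $U$ is $LF(\hat G)$. Theorem~\ref{statistical} is therefore a statement about exactly these error bars.

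Suppose now that the total count is fixed at $L$. The normalized histogram then has $\mathbb E\,\delta^2=(m-1)/L$. On the event that every count is within one half of its expectation, Theorem~\ref{systematic} applies for all $N$. The statistical $L^1$ error of the normalized, averaged iterate is thus of order at most $\sqrt{Nm/L}$, even where the first order formula has failed. Neither the number of true bins nor the condition number of $A$ enters this bound.

\section{Examples showing optimality}\label{examples}

If $f_0=f$, then $f_n=f$ for all $n$, and Eq.(\ref{firstorder}) with $r=0$ reads
\[
u_{n+1}=u_n+K^*\big(v-K(fu_n)\big).
\]
This is the linear iteration of \cite{laszlo}, in spaces weighted by $f$ and $g$. Take $X=Y=\{-1,1\}$, uniform $f$, $\rho(y|x)=(1+N^{-1/2}xy)/2$ and $v(y)=y$. Then $u_n(x)=N^{1/2}\big(1-(1-1/N)^n\big)x$. So the exponent $1/2$ cannot be lowered.

The exponent $3/4$ has no linear counterpart. It appears when a faint component, almost absent from the initial guess, emerges late in the iteration. A small error in the data then shifts the order at which it emerges.

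\begin{theorem}[Sharpness]\label{sharp}
For every sufficiently small $\varepsilon>0$ there is a regular problem with $\kappa=D=2$, three true bins and four measured bins, with the following property. There are an order $N\in[\varepsilon^{-4},6\varepsilon^{-4}]$, a bin $U$, and a real $v$ with $\int vg=0$ and $\|v\|_g\le\|v\|_\infty\le31\varepsilon^4$, such that the bin contents $F_t:=F((1+tv)G)$ satisfy
\[
|F_1-F_0|\ge\varepsilon/200,\qquad|F_2-2F_1+F_0|\ge\varepsilon/200.
\]
\end{theorem}
\begin{proof}
Let $X=\{0,1,2\}$, $Y=\{1,2\}\times\{+,-\}$ and $\rho(i,\pm|x)=(1\pm a_i(x))/4$, where
\[
a(0)=(0,0),\qquad a(1)=(\varepsilon,0),\qquad a(2)=(1,1).
\]
With $p_0:=\exp(-\varepsilon^{-2})$, take
\[
f=(\tfrac12+\varepsilon-\varepsilon^2,\ \tfrac12-\varepsilon,\ \varepsilon^2),\qquad f_0=(\tfrac12-p_0,\ \tfrac12,\ p_0).
\]
Consider the data $g_t(i,\pm)=(1\pm\gamma_i)/4$, with $\gamma_1=\varepsilon/2$ and $\gamma_2=\varepsilon^2-30t\varepsilon^4$, for $t=0,1,2$. Then $g:=g_0=A_\rho f$, $\rho\le2g$ and $\KL(f|f_0)=1+o(1)$. Also $g_t=(1+tv)g$, with $v$ as in the statement.

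Run the iteration with the data $g_t$. Writing $\bar a_i:=\sum_xa_i(x)f_n(x)$, direct summation gives
\[
\frac{f_{n+1}(x)}{f_n(x)}=1+\frac12\sum_{i=1,2}\frac{(a_i(x)-\bar a_i)(\gamma_i-\bar a_i)}{1-\bar a_i^2}.
\]
Put $p_n:=f_n(2)$ and $b_n:=\varepsilon(\frac12-f_n(1))$. Then $\bar a_1=\varepsilon/2+p_n-b_n$ and $\bar a_2=p_n$, so that
\begin{align*}
\frac{p_{n+1}}{p_n}&=1-\frac{p_n-b_n}{2(1+\bar a_1)}+\frac{\gamma_2-p_n}{2(1+p_n)},\\
b_{n+1}-b_n&=\frac{\varepsilon f_n(1)}2\left(\frac{(\varepsilon-\bar a_1)(p_n-b_n)}{1-\bar a_1^2}+\frac{p_n(\gamma_2-p_n)}{1-p_n^2}\right).
\end{align*}
If $0\le b_n\le p_n\le\varepsilon^2/4$ and $\varepsilon$ is small, these identities imply
\begin{gather}
1+\varepsilon^2/5\le(1+\gamma_2/2)(1-p_n)\le p_{n+1}/p_n\le1+\gamma_2/2,\label{pgrowth}\\
\tfrac19\varepsilon^2(p_n-b_n)\le b_{n+1}-b_n\le\tfrac17\varepsilon^2(p_n-b_n)+\varepsilon^3p_n.\label{bgrowth}
\end{gather}
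In particular $b_n\le b_{n+1}\le p_{n+1}$. As $b_0=0$, these inequalities remain valid until $p_n$ first exceeds $\varepsilon^2/4$.

Let $N$ be the order at which this happens for $t=0$. By Eq.(\ref{pgrowth}), $\varepsilon^{-4}\le N\le6\varepsilon^{-4}$ and $\sum_{n<N}p_n\le3/2$. Hence
\begin{equation}\label{free}
p_0(1+\varepsilon^2/2)^N\le e^2p_N\le2\varepsilon^2.
\end{equation}
For the last $\lfloor\varepsilon^{-2}\rfloor$ indices $n<N$ we have $p_n\ge e^{-1/2}\varepsilon^2/4\ge\varepsilon^2/7$. Either $b_N\ge\varepsilon^2/14$, or by Eq.(\ref{bgrowth}) each of these steps adds at least $\varepsilon^4/126$ to $b_n$. In both cases $b_N\ge\varepsilon^2/130$ for $t=0$.

For $t=1,2$, Eqs.(\ref{pgrowth}) and (\ref{free}) give by induction, for all $n\le N$,
\[
0\le b_n\le p_n\le p_0(1+\gamma_2/2)^n\le2\varepsilon^2e^{-10\varepsilon^4N}\le10^{-4}\varepsilon^2.
\]
With $U=\{1\}$ one has $F_t=\frac12-b_N/\varepsilon$, and both claims follow.
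\end{proof}

\begin{remark} In this example $\delta=\|v\|_g$ is of order $1/N$, and $\varepsilon$ is of order $N^{-1/4}$.
\begin{enumerate}[(i)]
\item A single bin content changes by at least $cN^{3/4}\delta$. So Theorem~\ref{systematic} is optimal, even binwise.
\item The second difference is of the same order as the change itself. Hence no first order formula is accurate in general once $N\delta$ is of order one.
\item By the mean value theorem, the first and second derivatives of $F_t$ reach $cN^{3/4}\delta$ and $cN^{7/4}\delta^2$ at some $t\in[0,2]$. The corresponding problems are regular up to order $N$ with absolute constants. So the exponents $3/4$ and $7/4$ in Theorems~\ref{stability} and \ref{linear} are optimal as well.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{conclusions}

We have determined the worst case growth of errors in iterative Bayesian unfolding for regular problems. For this class it settles the error propagation part of the question raised in \cite{laszlo}. The analogy with the linear method suggested there is correct in the mean over the iteration order, where errors grow like $N^{1/2}$. At individual orders they can grow like $N^{3/4}$, and no faster. The first order formula is valid for $N\delta\ll1$, and the error bars derived from it are asymptotically exact in a polynomial range of $N$.

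The results have limitations. The constants produced by the proof grow very quickly with $\kappa$ and $D$, so numerical error estimates should be taken from Eq.(\ref{firstorder}). The exponents $2/7$ and $2/11$ are sufficient, and we do not claim that they are optimal. The condition $\rho\le\kappa g$ excludes Gaussian smearing of a density observed on the whole real line, though it holds once the tails are collected in overflow bins. Finally, a confidence statement about $f$ itself also requires a bound on the approximation error, which is not treated here.

\end{document}
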